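\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\MSFE}{{\rm MSFE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}

\title{\textbf{Same-sample total forecasting errors for estimated ARMA processes and their temporal aggregates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the total error made in forecasting a linear temporal aggregate of an ARMA process when one sample of size $T$ serves both for estimation and for prediction. The innovations are IID with a finite fourth moment and need not have a density. For the all-disaggregated predictor, the formula that Grigoryeva and Ortega obtained with two independent samples holds with a remainder $O(T^{-2})$, uniformly in the horizon. This order is attained, and no moment of order below four guarantees it. For their hybrid predictor, the term of order $1/T$ changes. We find its value and show that it never exceeds that of the all-disaggregated predictor. This determines, up to a bounded number of observations, the sample size at which the two schemes exchange ranks. Under a trace condition and a rank condition, we also construct a predictor whose total error is strictly below the all-disaggregated one on a whole compact parameter set, for all large $T$.
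\end{abstract}

\section{Introduction}

The mean square forecasting error (MSFE) of a fitted time series model has two sources. The {\bfi characteristic error} would be present even if the parameters were known, and the {\bfi estimation error} comes from having to estimate them. Their sum is the {\bfi total error}.

Grigoryeva and Ortega~\cite{GO} gave explicit formulas for the total error of ARMA forecasts built from a finite sample; see also~\cite{GO14,GO15} and the earlier formulas in~\cite{Lut05}. Their main result, Theorem 3.3, treats multistep forecasts, and their Theorems 4.7 and 4.11 extend it to two predictors of temporal aggregates. The all-disaggregated or {\bfi TMS predictor} adds up high frequency multistep forecasts. The {\bfi hybrid predictor} estimates the model at high frequency, but forecasts with the aggregated model and data. They exhibit numerical examples in which the second has the smaller total error. All these formulas assume that the parameters are estimated on an independent copy of the sample, and their explicit versions drop higher order terms without bounding them.

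For the ordinary plug-in forecast, the independence hypothesis has been removed at first order. Autoregressions are treated in~\cite{FH,KY,Ing}, and some finer expansions for them appear in~\cite{Ph,Ma}. Chan and Ing~\cite{CI} handle one-step ARMA forecasts. The closest result that we know is that of Chan, Huang, and Ing~\cite{CHI}, who handle multistep ARFIMA forecasts. The last two papers obtain a remainder $o(1/T)$, and they require a H\"older condition on the distribution functions of linear combinations of the innovations. Theorem 2.1 of~\cite{CHI} needs more than eight moments to bound the second moment of the normalized estimator. In other respects~\cite{CHI} is more general than the present work, since it allows long memory and innovations that are not identically distributed.

These results do not apply to the hybrid predictor. Its error at the true parameter is correlated with the data used for estimation, and this produces an additional term. Terms of this kind are known for misspecified models fitted by least squares~\cite{KY,HIT}. The hybrid scheme is of a different type, because its parameters are fitted on one information set and used on a smaller one.

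Our contributions are the following.
\begin{itemize}
\item We prove the same-sample formula for multistep and TMS forecasts with the remainder $O(T^{-2})$, under four moments and with no smoothness hypothesis. It is uniform in the parameter, the horizon, and the aggregation weights (Theorem~\ref{main}(i)). Neither the order $T^{-2}$ nor the exponent four can be improved (Proposition~\ref{sharp}).
\item We obtain the same-sample formula for the hybrid predictor (Theorem~\ref{main}(ii)). It differs from the independent-sample formula at order $1/T$, and its estimation term can even be negative. It yields a general criterion for the hybrid predictor to beat the TMS predictor (Corollary~\ref{cross}).
\item The hybrid predictor wins only where its loss of information is $O(1/T)$. Under a trace condition, a combination of the two predictors wins on a region that does not shrink with $T$. Under an additional rank condition, a modification of it wins at every parameter of the compact set considered (Theorem~\ref{stein}).
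\end{itemize}
The proofs are collected in the appendices.

\section{Finite sample forecasting rules for ARMA processes}

This section fixes the model, the estimator, and the class of predictors that we study.

\subsection{The model and its estimator}

For $b=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)\in\mathbb R^m$, with $m=p+q\ge1$, put
\[
\Phi_b(z)=1-\sum_{i=1}^p\phi_iz^i,\qquad \Theta_b(z)=1+\sum_{j=1}^q\theta_jz^j,\qquad \Psi_b(z)=\frac{\Theta_b(z)}{\Phi_b(z)}=\sum_{j\ge0}\psi_j(b)z^j .
\]
Let $B$ be a compact set of parameters for which $\Phi_b\Theta_b$ has no zero in $|z|\le1$. The true parameter $\beta$ ranges over a compact subset $B_0$ of the interior of $B$. For $\beta\in B_0$ we assume the usual identifiability condition: $\Phi_\beta$ and $\Theta_\beta$ are coprime, and $\deg\Phi_\beta=p$ or $\deg\Theta_\beta=q$. With $L$ the backward shift, the data satisfy
\[
\Phi_\beta(L)X_t=\Theta_\beta(L)\varepsilon_t\quad(t\ge1),\qquad X_t=\varepsilon_t=0\quad(t\le0),
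\]
where $\varepsilon_1,\varepsilon_2,\dots$ are IID with mean zero, variance $\sigma^2>0$, and $E\varepsilon_1^4\le\kappa_4\sigma^4$ for a fixed $\kappa_4<\infty$.

These are the initial conditions of~\cite{CI,CHI}. They also underlie the formulas of~\cite{GO} (see the proof of Proposition 2.1 there), once the $\max\{p,q\}$ presample values are counted as observations. This relabeling changes $1/T$ by $O(T^{-2})$.

The estimator $\hb$ is any measurable minimizer over $B$ of
\[
\sum_{t=1}^Te_t(b)^2,\qquad e_t(b):=\Psi_b(L)^{-1}X_t .
\]
In this model it is the Gaussian maximum likelihood estimator. Define vectors $\zeta_k(b)\in\mathbb R^m$ and matrices $\Gamma_b$, $\Sigma$ by
\[
\nabla_b\log\Psi_b(z)=\sum_{k\ge1}\zeta_k(b)z^k,\qquad \Gamma_b=\sum_{k\ge1}\zeta_k(b)\zeta_k(b)',\qquad \Sigma=(\Sigma^{ij})=\Gamma_\beta^{-1}.
\]
Identifiability makes $\Gamma_\beta$ invertible, and $\Sigma$ is the asymptotic covariance matrix of $\hb$.

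Throughout, the positive constants $c$, $C$, $T_0$, and those implied by $O(\cdot)$, may depend on $p$, $q$, $B$, $B_0$, $\kappa_4$, and the predictors considered. They depend neither on $T$, nor on $\beta\in B_0$, nor otherwise on the law of the innovations.

\subsection{Disaggregated and hybrid rules}

A {\bfi filter} is a real power series $a(z)=\sum_{j\ge0}a_jz^j$ with radius of convergence larger than one. We write
\[
a\cdot X:=\sum_{j=0}^{T-1}a_jX_{T-j},\qquad \ip{a}{a'}_\gamma:=\sum_{j\ge0}(a\Psi_\gamma)_j(a'\Psi_\gamma)_j,\qquad \|a\|_\gamma^2:=\ip aa_\gamma .
\]
A {\bfi rule} is a family of filters $(a_b)_{b\in B}$ that are rational functions of bounded degree, such that $a_b(z)$ extends holomorphically to a complex neighborhood of $B\times\{|z|\le1\}$. With $\partial_i=\partial/\partial b_i$, we set
\begin{equation}\label{Omega}
\Omega(a):=\sum_{i,j}\Sigma^{ij}\ip{\partial_ia_\beta}{\partial_ja_\beta}_\beta\ \ge0 .
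\end{equation}

The target is $X^{\bf w}_{T+K}=\sum_{h=1}^Kw_hX_{T+h}$, with ${\bf w}\ne0$. The choice ${\bf w}=(0,\dots,0,1)$ is stock aggregation, that is, $K$-step forecasting. The choice ${\bf w}=(1,\dots,1)$ is flow aggregation. The {\bfi TMS rule} is
\begin{equation}\label{f}
f_b(z):=\Psi_b(z)^{-1}\sum_{h=1}^Kw_h\sum_{j\ge0}\psi_{j+h}(b)z^j .
\end{equation}
The difference $X^{\bf w}_{T+K}-f_\beta\cdot X$ is a linear combination of $\varepsilon_{T+1},\dots,\varepsilon_{T+K}$. Hence any forecast $\widehat Y$ independent of these innovations satisfies
\begin{equation}\label{decomp}
\MSFE(\widehat Y)=\sigma^2\mathcal C+E\big[(\widehat Y-f_\beta\cdot X)^2\big],\qquad \mathcal C:=\sum_{s=1}^K\Big(\sum_{h=s}^Kw_h\psi_{h-s}(\beta)\Big)^2 .
\end{equation}

Put $W(z)=\sum_hw_hz^{K-h}$, so that the observed aggregates are $W(L)X_{T-jK}$, $j\ge0$. Let $\Pi_b^*$, with $\Pi_b^*(0)=1$, be the AR($\infty$) filter of the aggregated model that corresponds to $b$. The {\bfi hybrid rule} is
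\begin{equation}\label{g}
g_b(z):=z^{-K}\big(1-\Pi^*_b(z^K)\big)W(z).
\end{equation}
The TMS and hybrid predictors of~\cite{GO} are $f_{\hb}\cdot X$ and $g_{\hb}\cdot X$. Our theorems use only the following property of $g$.

\begin{definition}
A rule $g$ is a {\bfi projection rule} if
\begin{equation}\label{orth}
\ip{f_\gamma-g_\gamma}{g_b}_\gamma=0\qquad\text{for all } b,\gamma\in B .
\end{equation}
In that case we write $u_b:=f_b-g_b$ and $\Delta(b):=\|u_b\|_b^2$, and we abbreviate
\[
\Delta:=\Delta(\beta),\qquad D:=\Omega(u).
\]
\end{definition}

\begin{proposition}\label{rules}
The families \eqref{f} and \eqref{g} are projection rules.
\end{proposition}

The number $\sigma^2\Delta$ is the increase in characteristic error caused by aggregation. The models for which it vanishes were characterized by L\"utkepohl~\cite{Lut87}. We write $\mathcal L:=\{\beta\in B_0:\Delta(\beta)=0\}$.

\section{Forecasting with processes estimated on the same sample}

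\subsection{The total error}

We can now state the main result.

\begin{theorem}[Same-sample total error]\label{main}
Let $g$ be a projection rule, for instance the hybrid rule. The following statements hold uniformly in $\beta\in B_0$.
\begin{description}
\item[(i)] The TMS predictor satisfies
\begin{equation}\label{tms}
\sigma^{-2}\,\MSFE(f_{\hb}\cdot X)=\mathcal C+\frac{\Omega(f)}T+O(T^{-2}),
\end{equation}
uniformly also in $K\ge1$ and in ${\bf w}$ with $\max_h|w_h|\le1$.
\item[(ii)] The predictor associated to $g$ satisfies
\begin{equation}\label{hyb}
\sigma^{-2}\,\MSFE(g_{\hb}\cdot X)=\mathcal C+\Delta+\frac{\Omega(f)-\Omega(f-g)}T+O\big(T^{-2}+\Delta^{1/2}T^{-3/2}\big).
\end{equation}
\item[(iii)] If $\widetilde\beta$ is the estimator computed on an independent copy of the sample, then
\begin{equation}\label{ind}
\sigma^{-2}\,\MSFE(g_{\widetilde\beta}\cdot X)=\mathcal C+\Delta+\frac{\Omega(g)}T+O(T^{-2}).
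\end{equation}
\end{description}
\end{theorem}

\begin{remark}\normalfont
By Theorem 3.4 of~\cite{GO}, the multiple sum that multiplies $\sigma^2/T$ in their Theorem 3.3(iii) equals $\Omega(f)$ for stock aggregation, up to an exponentially small truncation error. Part (i) therefore proves that formula without the independence hypothesis and bounds the discarded terms. The coefficient $\Omega(g)$ is the one that their Delta Method argument gives for the hybrid scheme. Part (iii) justifies it for independent samples, and part (ii) shows what replaces it for a single sample. The two coefficients agree on $\mathcal L$ (Corollary~\ref{cross}), but in general they differ (Example~\ref{ma1}). \quad$\blacksquare$
\end{remark}

\subsection{On the size of the remainder}

The simplest model already shows that the order of the remainder in \eqref{tms} and the exponent in the moment condition are optimal.

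\begin{proposition}\label{sharp}
Let $p=1$, $q=0$, $B=[-1/2,1/2]$, $\beta=0$, $K=w_1=1$, and $\sigma=1$, so that $\mathcal C=\Omega(f)=1$.
\begin{description}
\item[(i)] For innovations equal to $\pm1$, $\MSFE(f_{\hb}\cdot X)=1+T^{-1}+T^{-2}+O(T^{-3})$.
\item[(ii)] Let $3<\iota<4$. For symmetric innovations with $P(|\varepsilon_1|>x)=(x_0/x)^\iota$, $x\ge x_0$, there is $c_\iota>0$ such that $\MSFE(f_{\hb}\cdot X)\ge1+T^{-1}+c_\iota T^{2-\iota}$ for all large $T$.
\end{description}
\end{proposition}

\section{Same-sample comparison of predictors for temporal aggregates}

In this section $g$ is a fixed projection rule.

\subsection{When the hybrid scheme is better}

Subtracting \eqref{tms} from \eqref{hyb} gives
\begin{equation}\label{diff}
\sigma^{-2}\big[\MSFE(g_{\hb}\cdot X)-\MSFE(f_{\hb}\cdot X)\big]=\Delta-\frac DT+O\big(T^{-2}+\Delta^{1/2}T^{-3/2}\big).
\end{equation}
In every model, then, aggregation costs $\Delta\ge0$ and saves $D/T\ge0$.

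\begin{corollary}\label{cross}
There is $C$ such that, for all $T\ge C$ and $\beta\in B_0$, the predictor $g_{\hb}\cdot X$ is strictly better than the TMS predictor if $T\Delta<D-C/T$, and strictly worse if $T\Delta>D+C/T$. On $\mathcal L$ we have $\Omega(f)=\Omega(g)+D$.
\end{corollary}

Where $D$ is bounded away from zero and $\Delta>0$, the two schemes therefore exchange ranks at $T=D/\Delta+O(1)$, however large $D/\Delta$ may be.

\subsection{A shrunken hybrid scheme}

Since $\Delta$ is unknown, we let the data weigh the two predictors. Given $\alpha,\alpha_0>0$, define the {\bfi shrunken hybrid predictor}
\[
\widehat Y^{\rm SH}:=\big(1-\lambda_T(\hb)\big)f_{\hb}\cdot X+\lambda_T(\hb)\,g_{\hb}\cdot X,\qquad \lambda_T(b):=\frac{\alpha}{\alpha_0+T\Delta(b)} .
\]
Let $Q$ be the matrix with entries $\ip{\partial_iu_\beta}{\partial_ju_\beta}_\beta$. Then $D={\rm tr}(\Sigma Q)$. We denote by $\mu$ the largest eigenvalue of $\Sigma Q$.

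\begin{theorem}[Domination of the TMS predictor]\label{stein}
Suppose that $0<\alpha<2(D-2\mu)$ at every point of $\mathcal L$.
\begin{description}
\item[(i)] For all $T\ge T_0$ and $\beta\in B_0$,
\[
\sigma^{-2}\big[\MSFE(\widehat Y^{\rm SH})-\MSFE(f_{\hb}\cdot X)\big]\le-\frac c{T(1+T\Delta)}+\frac C{T^2}.
\]
In particular, for all large $T$, $\widehat Y^{\rm SH}$ is strictly better on a neighborhood of $\mathcal L$ in $B_0$ that does not depend on $T$.
\item[(ii)] At every $\beta\in\mathcal L$,
\[
\liminf_{T\to\infty}\ \frac T{\sigma^2}\big[\MSFE(f_{\hb}\cdot X)-\MSFE(\widehat Y^{\rm SH})\big]\ge\frac{\alpha(2D-4\mu-\alpha)}{\alpha_0+D}.
\]
\item[(iii)] Suppose also that $\partial_1f_\beta,\dots,\partial_mf_\beta$ are linearly independent for every $\beta\in B_0$. Put $\varphi_b=\sum_i({\rm adj}\,\Gamma_b)_{i1}\partial_if_b$, where ${\rm adj}$ is the adjugate. There are constants $\omega,\eta,k>0$ such that
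\[
\widehat Y^*:=\Big(f_{\hb}-\omega\lambda_T(\hb)u_{\hb}-\frac\eta T\,e^{k\hb_1}\varphi_{\hb}\Big)\cdot X
\]
satisfies, for all $T\ge T_0$ and all $\beta\in B_0$,
\[
\MSFE(\widehat Y^*)\le\MSFE(f_{\hb}\cdot X)-\frac{c\,\sigma^2}{T(1+T\Delta)} .
\]
\end{description}
\end{theorem}

If $\alpha=D-2\mu$ and $\alpha_0\le4\mu^2/D$ at the point considered, the bound in (ii) is at least $D-4\mu$. The shrunken scheme then keeps all but $4\mu$ of the gain $D$ of the hybrid scheme. The constants in (i) and (iii) are only shown to exist.

\begin{remark}\normalfont
The weight $\lambda_T$ is of James--Stein type~\cite{JS}, the proof uses Stein's integration by parts~\cite{St}, and $D>2\mu$ is the trace condition of Bock~\cite{Bock}. Hansen~\cite{Ha} and Cheng, Liao, and Shi~\cite{CLS} prove dominance for related estimators in terms of limits of trimmed risks. Theorem~\ref{stein} compares the untrimmed same-sample errors at each $T\ge T_0$, which requires control of differences as small as $T^{-2}$. The last term in $\widehat Y^*$ follows an idea from second order admissibility theory~\cite{Le,GS}. \quad$\blacksquare$
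\end{remark}

\section{Forecasting efficiencies in closed form. Examples.}

\begin{example}\label{ma1}
Flow aggregation of an {\rm MA(1)} model.
\end{example}
Let $X_t=\varepsilon_t+\theta\varepsilon_{t-1}$ with $0<|\theta|<1$, and let ${\bf w}=(1,1)$. The aggregated model is MA(1). Its coefficient $\theta_*\in(-1,1)$ solves $\theta_*+1/\theta_*=2(\theta+1/\theta)+2$, and its innovation variance is $\sigma^2\theta/\theta_*$. Hence
\[
f=\frac\theta{1+\theta z},\qquad g=\frac{\theta_*(1+z)}{1+\theta_*z^2},\qquad \Sigma=1-\theta^2,\qquad \dot\theta_*:=\frac{d\theta_*}{d\theta}=\frac{2\theta_*^2(1-\theta^2)}{\theta^2(1-\theta_*^2)} .
\]
Since $\Psi\,\partial f=1/(1+\theta z)$, the product $\ip{\partial f}{\partial g}_\theta$ is the value of $\Psi\,\partial g$ at $z=-\theta$. We obtain
\[
\Omega(f)=1,\qquad \Omega(g)=\frac{(1-\theta^2)\,\theta\,\dot\theta_*^2}{\theta_*(1-\theta_*^2)},\qquad \Omega(f)-\Omega(f-g)=\frac{2\dot\theta_*(1-\theta)(1-\theta^2)^2}{(1+\theta_*\theta^2)^2}-\Omega(g).
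\]
The coefficients of $\sigma^2/T$ in two cases are as follows.
\begin{center}
\begin{tabular}{ccccc}
$\theta$&$\theta_*$&TMS&hybrid, independent sample&hybrid, same sample\\ \hline
$-3/4$&$-2/3$&$1$&$343/250$&$343/450$\\
$3/4$&$1/6$&$1$&$1/250$&$-1/2250$
\end{tabular}
\end{center}
In the first row, the independence hypothesis reverses the order of the hybrid and TMS estimation terms. In the second row the same-sample term is negative. For large $T$, the hybrid predictor then does better with the estimated parameter than with the true one. This is possible because $\hb$ carries information about the last disaggregated observations.

\begin{example}
Stock aggregation of a seasonal {\rm MA($q$)} model.
\end{example}
Let $\Theta_\beta=1+\vartheta z^q$ with $0<|\vartheta|<1$. Suppose that all $q$ coefficients are estimated and that $K\ge2$ divides $q$. Then $\Sigma=(1-\vartheta^2)I$. The filter $f_\beta=\vartheta z^{q-K}/\Theta_\beta$ is a series in $z^K$, so $\beta\in\mathcal L$. Moreover,
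\[
\Theta_\beta\,\partial_jf_\beta=z^{j-K}/\Theta_\beta\quad(j\ge K),\qquad \Theta_\beta\,\partial_jf_\beta=-\vartheta z^{q+j-K}/\Theta_\beta\quad(j<K).
\]
These series are supported on different residue classes modulo $q$, so they are orthogonal.

Each $g_\gamma$ is a series in $z^K$, and $u_\gamma$ is $\ip\cdot\cdot_\gamma$-orthogonal to all such series. Differentiating at $\beta$, where $u_\beta=0$, shows that $\partial_jg_\beta$ is the projection of $\partial_jf_\beta$ onto the series in $z^K$. Thus $\partial_ju_\beta=0$ if $K$ divides $j$, and $\partial_ju_\beta=\partial_jf_\beta$ otherwise. Consequently,
\[
\Omega(f)=q-K+1+(K-1)\vartheta^2,\qquad \Omega(g)=\frac qK,\qquad D=(K-1)\Big(\frac qK-1+\vartheta^2\Big),
\]
with $\mu=1$ if $K<q$ and $\mu=\vartheta^2$ if $K=q$.

The case $q=10$, $\vartheta=0.3$ is studied numerically in~\cite{GO}. For $K=2,5,10$, the pair $(D,\mu)$ equals $(4.09,1)$, $(4.36,1)$, and $(0.81,0.09)$, respectively. In each case $D>2\mu$. All parts of Theorem~\ref{stein} therefore apply with $\alpha=D-2\mu$ and $B_0$ a small closed ball around $\beta$.

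\section{Conclusions}

Estimating and forecasting on one sample changes the total error of the TMS predictor only by $O(T^{-2})$. For the hybrid predictor it changes the coefficient of $1/T$ from $\Omega(g)$ to $\Omega(f)-\Omega(f-g)$. The choice between the schemes then reduces to comparing $T\Delta$ with $D$. Under the hypotheses of Theorem~\ref{stein}, the TMS predictor is strictly dominated on all of $B_0$ for large $T$. These results concern univariate models of known orders whose roots stay away from the unit circle.

\section{Appendices}

By scale invariance we take $\sigma=1$ from now on.

\subsection{Proof of Proposition~\ref{rules}}

The coefficients $\psi_j(b)$ decay geometrically, uniformly on a complex neighborhood of $B$. So $f$ is holomorphic and bounded near $B\times\{|z|\le1\}$. The neighborhood and the bound can be chosen independently of $K$ and ${\bf w}$ when $\max_h|w_h|\le1$. Also, $\Theta_bf_b$ is a polynomial of degree at most $\max\{p,q\}$. Condition \eqref{orth} is trivial for $g=f$.

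For the stationary model with parameter $b$, the aggregates have autocovariance generating function
\[
s_b(x)=\frac1K\sum_{z^K=x}W(z)W(1/z)\Psi_b(z)\Psi_b(1/z).
\]
It is rational of bounded degree. It is positive on $|x|=1$, because $W\neq0$ has degree less than $K$ and cannot vanish at all the $K$th roots of $x$. Hence $\log s_b(x)$ is holomorphic near $B\times\{|x|=1\}$, and its Laurent coefficients $l_k(b)$ decay geometrically, uniformly in $b$. Spectral factorization gives $\Pi^*_b(x)=\exp(-\sum_{k\ge1}l_k(b)x^k)$, which is rational of bounded degree by the Fej\'er--Riesz theorem. So \eqref{g} is a rule.

In the stationary model with parameter $\gamma$, the number $\ip a{a'}_\gamma$ is the covariance of $a(L)X_T$ and $a'(L)X_T$. There, $f_\gamma(L)X_T$ and $g_\gamma(L)X_T$ are the projections of the target onto the whole past and onto the past aggregates. Their difference is orthogonal to the past aggregates, and hence to $g_b(L)X_T$. \quad$\blacksquare$

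\subsection{A moment expansion for the estimator}

Fix $\rho\in(0,1)$ and a bounded open complex neighborhood $\mathcal N$ of $B$ such that $\Psi_b^{\pm1}$, $f_b$, and $g_b$ are holomorphic near $\overline{\mathcal N}\times\{|z|\le\rho^{-2}\}$. Put
\[
|a|:=\sup_{|z|\le1/\rho}|a(z)|,\qquad Z^2:=1+\sum_{s=1}^T\rho^{T-s}\varepsilon_s^2,\qquad V:=\frac1T\sum_{s=1}^T\varepsilon_s^2 .
\]
Then $EZ^4\le C$. Cauchy's estimates and the Cauchy--Schwarz inequality give
\begin{equation}\label{basic}
|a\cdot X|\le C|a|Z,\qquad E[(a\cdot X)(a'\cdot X)]=\ip a{a'}_\beta+O(|a||a'|\rho^T).
\end{equation}
We will also use
\begin{equation}\label{rational}
\sup_{|z|\le\rho^{-3/2}}|u_b(z)|\le C\Delta(b)^{1/2},\qquad b\in B .
\end{equation}
To see this, write $u_b$ in lowest terms. Its denominator is a product of boundedly many factors $1-z_iz$ with $|z_i|\le\rho^2$, so its modulus is bounded above and below on this disk. Its numerator has bounded degree, so it is controlled on the disk by its $L^2$ norm on the unit circle. That norm is at most $C\|u_b\|_b$.

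Taylor estimates at $\beta$ will be used for all $b\in B$. They hold on a ball of fixed radius around $\beta$, and outside that ball they follow from boundedness.

We call {\bfi lag forms} and {\bfi end forms}, respectively, the variables
\[
A=\frac1T\sum_{1\le s<t\le T}A_{st}\varepsilon_s\varepsilon_t,\quad|A_{st}|\le C\rho^{t-s},\qquad\qquad \xi=\sum_{s,t=1}^T\xi_{st}\varepsilon_s\varepsilon_t,\quad|\xi_{st}|\le C\rho^{2T-s-t},
\]
with deterministic coefficients. Let $c_j(b)$ be the coefficients of $\Psi_\beta/\Psi_b$, so that $e_t(b)=\sum_jc_j(b)\varepsilon_{t-j}$. We have $c_0=1$ and $|c_j(b)|\le C\rho^j$ on $\mathcal N$. For $j\ge1$, we have $c_j(\beta)=0$ and $\nabla c_j(\beta)=-\zeta_j(\beta)$. Expanding the squares gives
\begin{equation}\label{crit}
\frac1{2T}\sum_{t=1}^Te_t(b)^2=\frac V2\Lambda(b)-A(b)-J(b),
\end{equation}
where $\Lambda(b)=\sum_{j\ge0}c_j(b)^2$ and
\[
A(b)=-\frac1T\sum_{s<t}\varepsilon_s\varepsilon_t\sum_{j=0}^{T-t}c_j(b)c_{j+t-s}(b),\qquad J(b)=\frac1{2T}\sum_{s=1}^T\varepsilon_s^2\sum_{j>T-s}c_j(b)^2 .
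\]
Apart from the boundary term $J$, the squared innovations enter \eqref{crit} only through the scalar $V$. We will divide by $V$ rather than expand it, and this is why four moments suffice.

Let $\widetilde A(b)=T^{-1}\sum_t\varepsilon_t(e_t(b)-\varepsilon_t)$. Both $A(b)$ and $\widetilde A(b)$ are lag forms, holomorphic in $b$. Using Lebesgue measure on $\mathcal N$, define
\[
R:=\int_{\mathcal N}\big(|A(b)|+|\widetilde A(b)|\big)\,db,\qquad r:=\min\{1,R\},\qquad \tau:=\min\{1,Z^2/T\}.
\]
Then $R\le CV$. By the mean value property and Cauchy's estimates, $A$, $\widetilde A$, and their derivatives up to order three are bounded by $CR$ on a fixed neighborhood of $B$.

\begin{lemma}\label{mom}
$E[Z^2(r^4+r^2\tau)]\le CT^{-2}$ and $E[Z^2(r^3+r\tau)]\le CT^{-3/2}$.
\end{lemma}
\pf A lag form is $T^{-1}$ times a sum of martingale differences bounded in $L^4$. By Burkholder's inequality its $L^4$ norm is $O(T^{-1/2})$. Hence $Er^4\le CT^{-2}$.

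Fix $s$ and separate the terms that contain $\varepsilon_s$. Integrating over $\mathcal N$, we obtain $R\le R_s+|\varepsilon_s|\ell_s/T$, where $(R_s,\ell_s)$ is independent of $\varepsilon_s$, $ER_s^4\le CT^{-2}$, and $E\ell_s^2\le C$. Since $\min\{1,x\}^4\le x^2$ for $x\ge0$,
\[
r^4\le8R_s^4+8\varepsilon_s^2\ell_s^2/T^2,\qquad r^2\le2R_s^2+2\varepsilon_s^2\ell_s^2/T^2 .
\]
The first inequality gives $E[\varepsilon_s^2r^4]\le CT^{-2}$, and so $E[Z^2r^4]\le CT^{-2}$.

The convex function $\pi(x)=x^2/(T+x)$ satisfies $\pi(x)\le\min\{x,x^2/T\}\le2\pi(x)$ for $x\ge0$. By Jensen's inequality,
\[
Z^2\tau\le C\Big(T^{-1}+\sum_s\rho^{T-s}\pi(\varepsilon_s^2)\Big).
\]
Moreover, $E[\pi(\varepsilon_s^2)r^2]\le2\kappa_4(T^{-1}ER_s^2+T^{-2}E\ell_s^2)\le CT^{-2}$. This proves the first claim. The second follows from H\"older's inequality, $EZ^2\le C$, and $E[Z^2\tau]\le C/T$. \quad$\blacksquare$

\medskip
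Fix a smooth positive function $\chi$ on $[0,\infty)$ with $\chi(x)=1/x$ for $x\ge1/2$. Put
\[
S:=\Sigma\nabla A(\beta),\qquad S_2:=\Sigma\big(\nabla^2A(\beta)S-\tfrac14\nabla^3\Lambda(\beta)[S,S]\big),
\]
\[
\delta:=\hb-\beta,\qquad \delta_1:=\chi(V)S,\qquad \delta_2:=\chi(V)^2S_2 .
\]
Since $\chi(V)R\le Cr$, we always have $|\delta_1|\le Cr$ and $|\delta_2|\le Cr^2$. Also,
\begin{equation}\label{score}
\nabla A(\beta)=\frac1T\sum_{s<t}\zeta_{t-s}(\beta)\varepsilon_s\varepsilon_t,\qquad E[SS']=\frac\Sigma T+O(T^{-2}).
\end{equation}

\begin{lemma}\label{exp}
There is an event $\mathcal G$ with $P(\mathcal G^c)\le Ce^{-cT}$ on which
\[
|\delta|\le Cr,\qquad|\delta-\delta_1-\delta_2|\le C(r^3+r\tau).
\]
\end{lemma}
\pf Let ${\bf e}_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-m})'$, and let $\mathcal G$ be the event that $V\ge1/2$ and $\sum_{t\le T}{\bf e}_t{\bf e}_t'\succeq cT\,I$. We bound its probability by truncation, in the spirit of~\cite{KM}. Choose $H$, depending only on $m$ and $\kappa_4$, such that $E\min\{\varepsilon_1^2,H\}\ge3/4$ and $E[{\bf e}_t{\bf e}_t'1_{\{|{\bf e}_t|\le H\}}]\succeq\frac34I$ for $t>m$. Apply Hoeffding's inequality to the truncated squares, and entrywise to the independent truncated matrices with $t=m+1,2m+1,\dots$. For small $c$ this gives the bound on $P(\mathcal G^c)$.

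The sequence $d_t=e_t(b)-\varepsilon_t$ vanishes for $t\le0$ and satisfies
\[
\Theta_b(L)\Phi_\beta(L)d_t=P_b(L)\varepsilon_t,\qquad P_b:=(\Phi_b-\Phi_\beta)\Theta_\beta-(\Theta_b-\Theta_\beta)\Phi_\beta .
\]
The polynomial $P_b$ has degree at most $m$, vanishes at zero, and is linear in $b-\beta$. If $P_b=0$, coprimality gives $\Phi_b-\Phi_\beta=P\Phi_\beta$ and $\Theta_b-\Theta_\beta=P\Theta_\beta$ for a polynomial $P$ with $P(0)=0$. The degree condition then forces $P=0$. By compactness of $B_0$, the coefficient vector of $P_b$ has norm at least $c|b-\beta|$. Convolution with $\Theta_b\Phi_\beta$ is uniformly bounded on $\ell^2\{1,\dots,T\}$, so on $\mathcal G$
\[
\sum_{t\le T}d_t^2\ge c\sum_{t\le T}(P_b(L)\varepsilon_t)^2\ge cT|b-\beta|^2\qquad\text{for all }b\in B .
\]
At $b=\hb$, minimality and $\widetilde A(\beta)=0$ give $T^{-1}\sum_td_t^2\le-2\widetilde A(\hb)\le CR|\delta|$. As $B$ is bounded, $|\delta|\le Cr$.

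The second estimate is now trivial if $r$ exceeds a fixed small constant or if $\tau=1$. Otherwise $\hb$ is interior to $B$, and \eqref{crit} gives
\[
\tfrac12\nabla\Lambda(\hb)=\chi(V)\big(\nabla A(\hb)+\nabla J(\hb)\big).
\]
We have $\nabla\Lambda(\beta)=0$ and $\frac12\nabla^2\Lambda(\beta)=\Gamma_\beta$. Only indices $j\ge1$ occur in $J$, so $|\nabla J(\hb)|\le C\tau|\delta|$. Therefore
\[
\Gamma_\beta\delta+\tfrac14\nabla^3\Lambda(\beta)[\delta,\delta]=\chi(V)\big(\nabla A(\beta)+\nabla^2A(\beta)\delta\big)+O(r^3+r\tau).
\]
This first gives $\delta=\delta_1+O(r^2+r\tau)$. Substituting this in the two second order terms proves the claim. \quad$\blacksquare$

\begin{lemma}\label{graph}
Let $\xi$ be an end form or the constant $1$, and let $A_1,A_2,A_3$ be lag forms. Then
\begin{align*}
E[\xi A_1\chi(V)]&=E[\xi A_1]+O(T^{-2}),\\
E[\xi A_1A_2\chi(V)^2]&=E[\xi]\,E[A_1A_2]+O(T^{-2}),\\
E[\xi A_1A_2A_3\chi(V)^3]&=O(T^{-2}).
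\end{align*}
\end{lemma}
\pf Let $k\in\{1,2,3\}$ and $h=\chi^k$. The function $h$ and its first eight derivatives are bounded by $C/(1+x)$. Expand $\xi A_1\cdots A_k$ into monomials in the innovations. Each index occurs at most $k+2$ times in a monomial, and at most one index occurs five times.

Consider the expectation of a monomial times $h(V)$. Call an index {\it simple} if it occurs exactly once. If $i$ is simple, we may replace $h(V)$ by $h(V)-h(V-\varepsilon_i^2/T)$, because $E\varepsilon_i=0$. Doing this for all $n$ simple indices produces an $n$-fold difference of $h$, bounded by $CT^{-n}\prod_{i\text{ simple}}\varepsilon_i^2$. So the expectation is $O(T^{-n})$ if no index occurs five times. If $s$ occurs five times, then $|\varepsilon_s|h(V)\le C\sqrt T$ shows that the expectation is $O(\sqrt T)$.

Group the monomials by their pattern of coincidences among indices; there are boundedly many patterns. A pattern defines a multigraph on the distinct indices, with one edge for each lag form. Call a component {\it anchored} if it contains an index of $\xi$, and {\it free} otherwise. By geometric summation along spanning trees, the absolute values of the coefficients in a pattern with $d$ free components add up to $O(T^{d-k})$.

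An index that occurs five times forces three anchored edges, so such patterns contribute $O(T^{-5/2})$. The contribution of any other pattern is bounded by a constant times the product of the following factors:
\begin{itemize}
\item $T^{-1}$ for each anchored edge and for each anchored simple index;
\item $T^{1-e-n}$ for each free component with $e$ edges and $n$ simple indices.
\end{itemize}
The last factor is $T^{-1}$ for a component that consists of a double edge, and at most $T^{-2}$ for any other free component. So the contribution is $O(T^{-2})$ except in two cases, in both of which there is no simple index: $k=1$ with an anchored edge, and $k=2$ with a free double edge.

In these two cases the monomial is a product of at most three squares of distinct innovations. Let $V'$ be $V$ with these squares removed. Replacing $h(V)$ by $h(V')$ changes the expectation by $O(1/T)$, and $V'$ is independent of the monomial. Since $EV'=1+O(1/T)$ and ${\rm Var}\,V'=O(1/T)$, Taylor's formula gives $Eh(V')=1+O(1/T)$. Each expectation is thus $1+O(1/T)$.

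Finally, the coefficients of these monomials have absolute sum $O(1/T)$. Their sum is $E[\xi A_1]$ when $k=1$. When $k=2$ it is $E[\xi]E[A_1A_2]+O(T^{-2})$, where the error comes from requiring the index of $\xi$ to lie off the double edge. \quad$\blacksquare$

\begin{proposition}\label{master}
Let $a_b$ and $a'_b$ be families of filters, holomorphic in $b\in\mathcal N$, with $|a_b|+|a'_b|\le C$ there. They may depend on $\beta$ and $T$. Put $M(b,\gamma)=\ip{a_b}{a'_b}_\gamma$ and $\kappa=|a_\beta|+|a'_\beta|$. Then
\[
E\big[(a_{\hb}\cdot X)(a'_{\hb}\cdot X)\big]=M+\frac1T\Big\{\sum_{i,j}\Sigma^{ij}\big(\tfrac12M_{b_ib_j}+M_{b_i\gamma_j}\big)+\sum_i\nu_iM_{b_i}\Big\}+O\big(T^{-2}+\kappa T^{-3/2}\big),
\]
where $M$ and its derivatives are evaluated at $(\beta,\beta)$, and $\nu:=T\,E[S_2]=O(1)$.
\end{proposition}
\pf Let $F(b)=(a_b\cdot X)(a'_b\cdot X)$. The entries of its derivatives $F',F'',F'''$ at $\beta$ are end forms, and $|F'|\le C\kappa Z^2$. On $\mathcal G$, Lemma~\ref{exp} and Taylor's formula give
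\begin{align}
F(\hb)={}&F(\beta)+F'[\delta_1]+F'[\delta_2]+\tfrac12F''[\delta_1,\delta_1]+F''[\delta_1,\delta_2]+\tfrac16F'''[\delta_1,\delta_1,\delta_1]\nonumber\\
&+O\big(\kappa Z^2(r^3+r\tau)+Z^2(r^4+r^2\tau)\big).\label{taylor}
\end{align}
Off $\mathcal G$ every term is $O(Z^2)$, and $E[Z^21_{\mathcal G^c}]\le Ce^{-cT}$. Lemmas~\ref{mom} and~\ref{graph}, together with \eqref{basic} and \eqref{score}, yield
\[
EF(\hb)=M+\sum_iE[\partial_iF(\beta)\,S^i]+\frac1T\sum_i\nu_iM_{b_i}+\frac1{2T}\sum_{i,j}\Sigma^{ij}M_{b_ib_j}+O\big(T^{-2}+\kappa T^{-3/2}\big),
\]
where $S^i$ is the $i$th entry of $S$.

It remains to identify the second term. For fixed filters $a,a'$ with $|a|+|a'|\le C$, write $\tilde a=a\Psi_\beta$ and $\tilde a'=a'\Psi_\beta$. By \eqref{score},
\[
T\,E\big[(a\cdot X)(a'\cdot X)\nabla A(\beta)\big]=\sum_{\substack{l\ge0,\ k\ge1\\ l+k<T}}\zeta_k(\beta)\big(\tilde a_l\tilde a'_{l+k}+\tilde a_{l+k}\tilde a'_l\big)=\nabla_\gamma\ip a{a'}_\gamma\big|_{\gamma=\beta}+O(\rho^T).
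\]
The last equality uses $\nabla\Psi_\gamma=\Psi_\gamma\sum_k\zeta_k(\gamma)z^k$. Applying this to the two products that make up $\partial_iF(\beta)$ gives $E[\partial_iF(\beta)S^i]=T^{-1}\sum_j\Sigma^{ij}M_{b_i\gamma_j}+O(\rho^T)$. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{main}}

{\bf (ii)} Apply Proposition~\ref{master} with $a_b=a'_b=g_b-f_\beta$. Then $M=\Delta$, and $\kappa\le C\Delta^{1/2}$ by \eqref{rational}. Differentiating \eqref{orth} in $b$ shows that $u_\beta$ is orthogonal to $\partial_ig_\beta$ and to $\partial_i\partial_jg_\beta$. Hence
\[
M_{b_i}=0,\qquad\tfrac12M_{b_ib_j}=\ip{\partial_ig_\beta}{\partial_jg_\beta}_\beta .
\]
Next, differentiate the identity $\ip{u_\gamma}{\partial_ig_\beta}_\gamma=0$ with respect to $\gamma_j$ at $\gamma=\beta$. This gives
\begin{equation}\label{mixed}
M_{b_i\gamma_j}=-2\,\partial_{\gamma_j}\ip{u_\beta}{\partial_ig_\beta}_\gamma\big|_{\gamma=\beta}=2\ip{\partial_ju_\beta}{\partial_ig_\beta}_\beta .
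\end{equation}
The coefficient of $1/T$ is therefore
\[
\Omega(g)+2\sum_{i,j}\Sigma^{ij}\ip{\partial_ju_\beta}{\partial_ig_\beta}_\beta=\Omega(g+u)-\Omega(u)=\Omega(f)-\Omega(f-g).
\]
Together with \eqref{decomp}, this proves \eqref{hyb}.

\medskip\noindent{\bf (i)} Take $g=f$, so that $\kappa=0$. The constants depend on $K$ and ${\bf w}$ only through $\rho$, $\mathcal N$, and $\sup_{\mathcal N}|f_b|$. These are uniform by the proof of Proposition~\ref{rules}.

\medskip\noindent{\bf (iii)} Condition on $\widetilde\beta$. By \eqref{basic} and \eqref{orth},
\[
E\big[((g_{\widetilde\beta}-f_\beta)\cdot X)^2\big]=\Delta+EF(\hb)+O(\rho^T),\qquad F(b):=\|g_b-g_\beta\|_\beta^2 .
\]
The deterministic function $F$ and its gradient vanish at $\beta$, so \eqref{taylor} holds for it with $\kappa=0$. Lemma~\ref{mom}, Lemma~\ref{graph} with $\xi=1$, and \eqref{score} give $EF(\hb)=\Omega(g)/T+O(T^{-2})$. \quad$\blacksquare$

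\subsection{Proof of Proposition~\ref{sharp}}

Put $n=T-1$ and
\[
U=\sum_{t=1}^n\varepsilon_t^2,\qquad I_1=\frac1U\sum_{t=2}^n\varepsilon_{t-1}\varepsilon_t,\qquad I_2=\frac{\varepsilon_n\varepsilon_T}U .
\]
Then $\hb^2=\min\{(I_1+I_2)^2,1/4\}$ and $\MSFE=1+E[\hb^2\varepsilon_T^2]$.

\medskip\noindent{\bf (i)} Here $I_1+I_2$ is the mean of $n$ independent signs. By Hoeffding's inequality, $\MSFE=1+1/(T-1)+O(e^{-cT})$.

\medskip\noindent{\bf (ii)} In this part the constants may depend on $\iota$. Averaging over the sign of $\varepsilon_T$ gives
\begin{equation}\label{low}
E[\hb^2\varepsilon_T^2]\ge E\big[\varepsilon_T^2\min\{I_1^2+I_2^2,1/8\}\big].
\end{equation}
The weights $p_t=\varepsilon_t^2/U$, $t\le n$, are exchangeable and sum to one. They are dominated by the independent variables $\min\{1,\varepsilon_t^2/(nx_0^2)\}$, whose first two moments are $O(1/T)$ and $O(T^{-\iota/2})$. Given the absolute values of the innovations, $I_1$ is a weighted sum of independent signs. Hence
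\[
EI_1^2=(n-1)E[p_1p_2]=\frac1n-Ep_1^2=\frac1T+O(T^{-\iota/2}),
\]
\[
EI_1^4\le3E\Big(\sum_{t=2}^np_{t-1}p_t\Big)^2=O\big(T^{-2}+T^{-1-\iota/2}+T^{1-\iota}\big)=O(T^{-2}).
\]
Note that $E[\varepsilon_T^21_{\{|\varepsilon_T|>T\}}]$ is a positive multiple of $T^{2-\iota}$, and that $\min\{I_1^2,1/8\}\ge I_1^2-8I_1^4$. So the event $|\varepsilon_T|\le T$ contributes at least $1/T-CT^{-\iota/2}$ to \eqref{low}.

If $|\varepsilon_T|>T$ and $U\le2T$, then $|I_2|\ge x_0/2$. Since $P(U\le2T)\ge1/2$, this event contributes at least $cT^{2-\iota}$. Finally, $2-\iota>-\iota/2$. \quad$\blacksquare$

\subsection{Proof of Corollary~\ref{cross}}

Since $D$ is bounded on $B_0$, we have $1+\sqrt{T\Delta}\le C+|T\Delta-D|$. After multiplication by $T$, the right hand side of \eqref{diff} is thus
\[
T\Delta-D+O\big((1+|T\Delta-D|)/T\big).
\]
It has the sign of $T\Delta-D$ when $T\ge C$ and $|T\Delta-D|>C/T$, for $C$ large enough. On $\mathcal L$ we have $u_\beta=0$, so \eqref{mixed} gives
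\begin{equation}\label{pyth}
\ip{\partial_ju_\beta}{\partial_ig_\beta}_\beta=0\qquad\text{for all }i,j .
\end{equation}
Hence $\Omega(f)=\Omega(g)+\Omega(u)$ there. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{stein}}

Put $\mathcal E=(f_{\hb}-f_\beta)\cdot X$ and $N_T=\sqrt T\delta$. For a family of filters $v_b$, equation \eqref{decomp} shows that the MSFE of $(f_{\hb}-v_{\hb})\cdot X$ minus that of the TMS predictor is
\[
G(v):=E\big[(v_{\hb}\cdot X)^2-2(v_{\hb}\cdot X)\mathcal E\big].
\]
This is a convex function of $v$. Let $x(b)=\alpha_0+T\Delta(b)$ and $x=x(\beta)$. The predictor $\widehat Y^{\rm SH}$ corresponds to $v_b=\alpha u_b/x(b)$. We study $TxG(v)$; this normalization covers bounded and unbounded $T\Delta$ at the same time.

\medskip\noindent{\bf Step 1: uniform bounds.} Write $b=\beta+n/\sqrt T$ with $n\in\mathbb R^m$. Since $\Delta(b)^{1/2}$ is the $\ell^2$ norm of $u_b\Psi_b$, we have $|x(b)^{1/2}-x^{1/2}|\le C|n|$. By \eqref{rational}, $|u_b|\le C(x(b)/T)^{1/2}$. We also have the identity
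\begin{equation}\label{incr}
\sqrt T\,x\,(v_b-v_\beta)=\alpha\sqrt T(u_b-u_\beta)-\alpha\sqrt T\,u_b\,\frac{x(b)-x}{x(b)} .
\end{equation}
Using $x(b)\ge\alpha_0$, we deduce that
\[
\sqrt{Tx}\,|v_b|\le C(1+|n|),\qquad \sqrt T\,x\,|v_b-v_\beta|\le C(1+|n|)^2 .
\]
Proposition~\ref{master}, applied to the constant family $a_b=\sqrt{Tx}\,v_\beta$ and to $a_b'=f_b-f_\beta$, gives $\sqrt{Tx}\,E[(v_\beta\cdot X)\mathcal E]=O(1/T)$. Therefore
\begin{equation}\label{HT}
Tx\,G(v)=E[H_T]+O\big(\sqrt{x/T}\big),\qquad H_T:=Tx\,(v_{\hb}\cdot X)^2-2Tx\,\big((v_{\hb}-v_\beta)\cdot X\big)\mathcal E ,
\end{equation}
and $|H_T|\le CZ^2(1+|N_T|)^3$. Lemmas~\ref{mom} and~\ref{exp} give $E[Z^2(1+|N_T|)^4]\le C$. As $EZ^4\le C$, H\"older's inequality shows that $H_T$ is bounded in $L^{8/7}$. In particular, $H_T$ is uniformly integrable and
\begin{equation}\label{crude}
|G(v)|\le C/(Tx).
\end{equation}

\medskip\noindent{\bf Step 2: limits near $\mathcal L$.} Take any sequence of sample sizes, parameters in $B_0$, and admissible innovation laws along which $T\to\infty$ and $\Delta\to0$. Passing to a subsequence, we may assume that the laws converge weakly and that
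\[
\beta\to\beta_*\in\mathcal L,\qquad x^{-1/2}\to s\ge0,\qquad \sqrt{T/x}\;u_\beta\to y\ \text{ in the norm }|\cdot| .
\]
The last limit exists by \eqref{rational} and Montel's theorem. The limit law has mean zero and variance one, because the fourth moments are bounded. In Steps 2 and 3, inner products, parameter derivatives, $\Sigma$, $D$, and $\mu$ are taken at $\beta_*$. Put
\[
Un=\sum_in_i\partial_iu,\qquad y(n)=y+sUn,\qquad e(n)=2\ip y{Un}+s\|Un\|^2 .
\]
Since $\alpha_0s^2+\|y\|^2=1$, we have
\[
h(n):=\alpha_0s^2+\|y(n)\|^2=1+s\,e(n).
\]
This function is bounded away from zero, both when $s>0$ and when $s=0$.

Because $u_{\beta_*}=0$, we have $\sqrt T(u_b\Psi_b-u_\beta\Psi_\beta)\to\Psi_{\beta_*}Un$. It follows that
\[
\sqrt{T/x}\;u_b\to y(n),\qquad (x(b)-x)/\sqrt x\to e(n),\qquad x(b)/x\to h(n).
\]
Together with \eqref{incr}, this gives
\[
\sqrt{Tx}\,v_b\to\frac{\alpha\,y(n)}{h(n)},\qquad \sqrt T\,x\,(v_b-v_\beta)\to P(n):=\alpha\Big(Un-\frac{e(n)}{h(n)}\,y(n)\Big),\qquad \sqrt T(f_b-f_\beta)\to\sum_in_i\partial_if .
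\]
These limits hold in the norm $|\cdot|$, locally uniformly in $n$.

By Lemmas~\ref{mom} and~\ref{exp}, and since $V\to1$ in probability, $N_T-\sqrt TS\to0$ in probability. The lags $t-s>l$ in \eqref{score} contribute $O(\rho^l)$ in $L^2$ to $\sqrt TS$. The central limit theorem for finitely dependent arrays with bounded fourth moments applies to the remaining lags. So $N_T$ converges in law to $N\sim N(0,\Sigma)$.

For fixed $l$, deleting the terms that contain $\varepsilon_{T-l},\dots,\varepsilon_T$ changes $\sqrt TS$ by $o(1)$ in $L^2$. Hence $N_T$ is asymptotically independent of these innovations. The earlier innovations contribute at most $C|a|\rho^{l/2}Z$ to any $a\cdot X$. Thus $H_T$ converges in law to the same expression formed with the limiting filters at $n=N$ and with a stationary process independent of $N$. By uniform integrability and \eqref{HT},
\begin{equation}\label{limit}
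Tx\,G(v)\longrightarrow E\Big[\frac{\alpha^2\|y(N)\|^2}{h(N)^2}-2\sum_iN_i\ip{P(N)}{\partial_if}\Big].
\end{equation}

\medskip\noindent{\bf Step 3: the sign of the limit.} The filter $y$ is orthogonal to each $\partial_ig$, by passing to the limit in $\sqrt{T/x}\,\ip{u_\beta}{\partial_ig_\beta}_\beta=0$. So is $Un$, by \eqref{pyth}. We may therefore replace $\partial_if$ by $\partial_iu$ in \eqref{limit}. From $h=1+se$ we compute
\[
\frac{\partial P}{\partial n_j}=\alpha\Big(\frac{\partial_ju}{h(n)}-\frac{2\ip{y(n)}{\partial_ju}}{h(n)^2}\,y(n)\Big),
\]
which is bounded. By Gaussian integration by parts, the limit \eqref{limit} equals
\[
E\Big[\frac{\alpha^2\|y(N)\|^2}{h(N)^2}-\frac{2\alpha D}{h(N)}+\frac{4\alpha}{h(N)^2}\sum_{i,j}\Sigma^{ij}\ip{y(N)}{\partial_iu}\ip{y(N)}{\partial_ju}\Big].
\]
The double sum is at most $\mu\|y(N)\|^2$, because $U\Sigma U^*$ and $\Sigma U^*U=\Sigma Q$ have the same nonzero eigenvalues. Also $\|y(N)\|^2\le h(N)$ and $Eh(N)=1+s^2D$. By Jensen's inequality, the limit is at most
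\begin{equation}\label{neg}
-\alpha(2D-4\mu-\alpha)\,E\big[1/h(N)\big]\le-\frac{\alpha(2D-4\mu-\alpha)}{1+s^2D}<0 .
\end{equation}

\medskip\noindent{\bf Step 4: parts (i) and (ii).} For a fixed $\beta\in\mathcal L$ we have $x=\alpha_0$ and $s^2=1/\alpha_0$, so \eqref{neg} proves (ii).

Next, there are $c,\eta_0,T_0>0$ such that $TxG(v)\le-c$ whenever $T\ge T_0$ and $\Delta\le\eta_0$. Otherwise there would be a sequence with $T\to\infty$, $\Delta\to0$, and $\liminf TxG(v)\ge0$, contrary to \eqref{neg}. If $\Delta>\eta_0$, then $1/(Tx)\le1/(\eta_0T^2)$, and \eqref{crude} gives the inequality in (i) with a large enough $C$.

\medskip\noindent{\bf Step 5: part (iii).} Apply Proposition~\ref{master} to $a_b=e^{kb_1}\varphi_b$ and $a'_b=f_b-f_\beta$. Here $M(b,\gamma)=e^{kb_1}\ip{\varphi_b}{f_b-f_\beta}_\gamma$, and the inner product vanishes at $b=\beta$ for every $\gamma$. Hence
\[
T\,E[(a_{\hb}\cdot X)\mathcal E]=e^{k\beta_1}\Big(k\sum_i\Sigma^{i1}\ip{\varphi_\beta}{\partial_if_\beta}_\beta+O(1)\Big)+O_k(T^{-1/2}),
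\]
where the $O(1)$ term does not depend on $k$. The sum equals
\[
\det\Gamma_\beta\,\Big\|\sum_i\Sigma^{i1}\partial_if_\beta\Big\|_\beta^2 ,
\]
which is bounded away from zero on $B_0$ by linear independence and compactness. Fix $k$ so large that $E[(a_{\hb}\cdot X)\mathcal E]\ge c/T$ for all large $T$. Since $E[(a_{\hb}\cdot X)^2]\le C$, there are $\eta_1,c_1>0$ with $G(\eta_1a/T)\le-c_1T^{-2}$ on $B_0$ for all large $T$. By convexity and part (i), for $0<\omega<1$,
\[
G\Big(\omega v+(1-\omega)\frac{\eta_1}Ta\Big)\le-\frac{\omega c}{T(1+T\Delta)}+\frac{\omega C-(1-\omega)c_1}{T^2}.
\]
Choose $\omega$ so small that the last term is negative, and put $\eta=(1-\omega)\eta_1$. \quad$\blacksquare$

\begin{thebibliography}{CHI13}

\bibitem[Boc75]{Bock} M.~E. Bock. Minimax estimators of the mean of a multivariate normal distribution. {\em Ann. Statist.}, 3:209--218, 1975.

\bibitem[CHI13]{CHI} N.~H. Chan, S.-F. Huang, and C.-K. Ing. Moment bounds and mean squared prediction errors of long-memory time series. {\em Ann. Statist.}, 41:1268--1298, 2013.

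\bibitem[CI11]{CI} N.~H. Chan and C.-K. Ing. Uniform moment bounds of Fisher's information with applications to time series. {\em Ann. Statist.}, 39:1526--1550, 2011.

\bibitem[CLS19]{CLS} X.~Cheng, Z.~Liao, and R.~Shi. On uniform asymptotic risk of averaging GMM estimators. {\em Quantitative Economics}, 10:931--979, 2019.

\bibitem[FH81]{FH} W.~A. Fuller and D.~P. Hasza. Properties of predictors for autoregressive time series. {\em J. Amer. Statist. Assoc.}, 76:155--161, 1981.

\bibitem[GO12]{GO} L.~Grigoryeva and J.-P. Ortega. Finite sample forecasting with estimated temporally aggregated linear processes. arXiv:1209.4188, 2012.

\bibitem[GO14]{GO14} L.~Grigoryeva and J.-P. Ortega. Hybrid forecasting with estimated temporally aggregated linear processes. {\em J. Forecasting}, 33:577--595, 2014.

\bibitem[GO15]{GO15} L.~Grigoryeva and J.-P. Ortega. Asymptotic forecasting error evaluation for estimated temporally aggregated linear processes. {\em Int. J. Comput. Econ. Econometrics}, 5:289--318, 2015.

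\bibitem[GS81]{GS} J.~K. Ghosh and B.~K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. {\em Ann. Statist.}, 9:1334--1338, 1981.

\bibitem[Han16]{Ha} B.~E. Hansen. Efficient shrinkage in parametric models. {\em J. Econometrics}, 190:115--132, 2016.

\bibitem[HIT19]{HIT} H.-L. Hsu, C.-K. Ing, and H.~Tong. On model selection from a finite family of possibly misspecified time series models. {\em Ann. Statist.}, 47:1061--1087, 2019.

\bibitem[Ing03]{Ing} C.-K. Ing. Multistep prediction in autoregressive processes. {\em Econometric Theory}, 19:254--279, 2003.

\bibitem[JS61]{JS} W.~James and C.~Stein. Estimation with quadratic loss. In {\em Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume~1, pages 361--379, 1961.

\bibitem[KM15]{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. {\em Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

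\bibitem[KY85]{KY} N.~Kunitomo and T.~Yamamoto. Properties of predictors in misspecified autoregressive time series models. {\em J. Amer. Statist. Assoc.}, 80:941--950, 1985.

\bibitem[Lev80]{Le} B.~Ya. Levit. On asymptotic minimax estimates of the second order. {\em Theory Probab. Appl.}, 25:552--568, 1980.

\bibitem[L\"ut87]{Lut87} H.~L\"utkepohl. {\em Forecasting Aggregated Vector ARMA Processes}. Springer, 1987.

\bibitem[L\"ut05]{Lut05} H.~L\"utkepohl. {\em New Introduction to Multiple Time Series Analysis}. Springer, 2005.

\bibitem[Mae87]{Ma} K.~Maekawa. Finite sample properties of several predictors from an autoregressive model. {\em Econometric Theory}, 3:359--370, 1987.

\bibitem[Phi79]{Ph} P.~C.~B. Phillips. The sampling distribution of forecasts from a first-order autoregression. {\em J. Econometrics}, 9:241--261, 1979.

\bibitem[Ste81]{St} C.~Stein. Estimation of the mean of a multivariate normal distribution. {\em Ann. Statist.}, 9:1135--1151, 1981.

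\end{thebibliography}
\end{document}
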